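# Nonlinear State Estimation on Compact Sets: Data Rates for Time-Discounted Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many bits per sample a state estimator needs in order to forget past errors on its digital link. We consider systems without control inputs that evolve on a compact metric space, have continuous nominal dynamics, and are incrementally input-output-to-state stable (i-IOSS). Process disturbances, output disturbances, and link errors are unknown, and link errors may last arbitrarily long. If the sensor learns what was received, the threshold rate for robust global asymptotic stability (RGAS) is the topological entropy $h_{\rm top}$. Without such feedback, $N$ successively prescribed accuracies with separate recovery times have the threshold $Nh_{\rm top}$, so no finite rate gives RGAS if $h_{\rm top}>0$. Our main result is the cost of forgetting link errors at an exponential rate $\rho$, down to an offset $\varepsilon$. For Lipschitz dynamics with positive entropy on a set of finite box dimension, the required rate has order $\log\log(1/\varepsilon)$. For expanding circle maps, and for hyperbolic systems with one unstable direction and stable contraction faster than $2^{-\rho}$, the optimal coefficient is $\sup_\mu h_\mu/\log(1+\lambda_\mu/\rho)$. Here $h_\mu$ and $\lambda_\mu$ are the entropy and the positive Lyapunov exponent of an ergodic measure $\mu$.

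*Keywords:* Moving horizon estimation; Robust stability; Nonlinear systems; Data rate; Entropy

## 1 Introduction

A state estimator that runs for a long time will meet large disturbances, and it should forget them afterwards. In optimization-based estimation, this requirement is expressed by time-discounted error bounds, in which the influence of a disturbance decays with its age. Estimators with such a bound are called robustly globally asymptotically stable (RGAS). The associated detectability notion is incremental input-output-to-state stability (i-IOSS), see [1, 19]. Knüfer and Müller [10] proved that i-IOSS alone yields an RGAS full information estimator, for systems on metric spaces with general nonlinear output disturbances. Moving horizon estimation (MHE) inherits this property under a contraction condition [10, 18]. Without that condition, it does so semi-globally and up to an offset that vanishes for growing horizons [7, 10].

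These results presuppose that the estimator sees the measurements themselves. If the measurements are encoded into finitely many bits per sample, a corrupted word is one more output disturbance of the kind admitted in [10], and the time-discounted bound has to cover it. After an outage of any length, the estimator must then regain each accuracy within a time that does not depend on the outage. The same requirement arises without any errors if one bit stream has to serve moving horizon estimators of all horizon lengths. We ask what data rate this takes.

For undisturbed systems and error-free links, the threshold rate for achieving every fixed accuracy is the topological entropy $h_{\rm top}$, see [9, 12, 17]. Exponential convergence requires the estimation entropy [11]. An error proportional to the initial error requires the restoration entropy [13], which can exceed $h_{\rm top}$ [8]. Practical estimation under bounded disturbances is treated in [3]. For unreliable links, [21] constructs observers of fixed accuracy that tolerate losses without feedback. Sharp results exist for linear systems with random errors [16] or finite-state error models [15], and rate bounds exist for Markov sources with bounded bursts and a single recovery time [6]. To our knowledge, the rate is unknown for time-discounted bounds, which prescribe a recovery time for every accuracy at once.

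This work makes three contributions. All concern i-IOSS systems without control inputs, with a compact state set and continuous nominal dynamics.

a) If the link is error-free, or if the sensor learns the received words, then every rate above $h_{\rm top}$ permits RGAS and no rate below $h_{\rm top}$ does (Theorem 8).

b) Without feedback, each additional pair of an accuracy and a recovery time costs a further $h_{\rm top}$ bits (Theorem 13). In particular, RGAS is possible at a finite rate only if $h_{\rm top}=0$.

c) Without feedback, suppose that link errors of age $\tau$ must be discounted by $2^{-\rho\tau}$, down to an offset $\varepsilon$. For Lipschitz dynamics with positive entropy on a set of finite box dimension, the required rate has order $\log\log(1/\varepsilon)$. For expanding circle maps, and for hyperbolic systems with one unstable direction and stable contraction faster than $2^{-\rho}$, the optimal coefficient of $\log\log(1/\varepsilon)$ is
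$$\sup_{\mu\ \rm ergodic}\ \frac{h_\mu}{\log(1+\lambda_\mu/\rho)}$$
(Theorem 18).

Several ingredients come from earlier work. The block code of Lemma 10 is the one used in [9, 12]. That small disturbances create little entropy at a fixed resolution is known from [2]. The qualitative obstruction in b) is a finite-window relative of the fact that the remote past of a finite-valued stationary process determines only factors of zero entropy [14]. Our quantitative bounds use the conditional entropies studied in [4]. The geometrically spaced repetitions in c) resemble pyramid broadcasting of video [20], and logarithmic lower bounds for broadcasting a fixed file appear in [5].

Section 2 introduces the setup and two preliminary results. Sections 3 and 4 treat links with and without feedback. Section 5 determines the cost of exponential discounting, and Section 6 concludes.

## 2 Preliminaries and Setup

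Let $\mathbb X,\mathbb Y,\mathbb W\ni0,\mathbb V\ni0$ be metric spaces. As in [10], we write $|\cdot,\cdot|$ for the metrics, $|\cdot|$ for the distance to $0$, and $\mathcal K,\mathcal L,\mathcal{KL}$ for the usual classes of comparison functions. Time intervals consist of integers, $\log$ has base 2, and $\ln$ is the natural logarithm. We consider
$$x(t+1)=f(x(t),w(t)),\qquad y(t)=h(x(t),v(t)).\tag{1}$$
Put $F:=f(\cdot,0)$, $d(t):=\max\{|w(t)|,|v(t)|\}$, and $\Delta:=\operatorname{diam}\mathbb X$.

**Assumption 1.** The space $\mathbb X$ is compact, $F$ is continuous, and $|f(x,w),F(x)|\le\kappa_w(|w|)$ for some $\kappa_w\in\mathcal K$. There is $\beta\in\mathcal{KL}$ such that any two solutions $(x,w,v)$ and $(\chi,\omega,\nu)$ with the same outputs on $[0,t)$ satisfy
$$|x(t),\chi(t)|\le\max\Big\{\beta(|x(0),\chi(0)|,t),\ \max_{1\le\tau\le t}\beta\big(\max\{|w(t-\tau),\omega(t-\tau)|,|v(t-\tau),\nu(t-\tau)|\},\tau\big)\Big\}.\tag{2}$$

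Inequality (2) is the time-discounted i-IOSS estimate of [10], restricted to equal outputs. The first part of the assumption gives the following *continuity property*. For all $r>0$ and $M\in\mathbb N$ there is $\delta>0$ such that a solution with $|w|\le\delta$ stays for $M$ steps within $r$ of every $F$-orbit that starts within $\delta$ of it.

A set $\Gamma$ is $(n,r)$-*spanning* for a subset of $\mathbb X$ (by default, for $\mathbb X$) if each $x$ in that subset has some $p\in\Gamma$ with $|F^ix,F^ip|\le r$ for $0\le i<n$. A set is $(n,r)$-*separated* if no two of its points are that close. The topological entropy $h_{\rm top}$ is the supremum over $r>0$ of the exponential growth rate, in $n$, of the smallest $(n,r)$-spanning sets.

We use the variational principle [22, Chapters 8 and 9] in the following form. Let $\mu$ range over the ergodic $F$-invariant probability measures, with entropies $h_\mu$. Then $h_{\rm top}=\sup_\mu h_\mu$. Moreover, for continuous $\varphi$ and $r>0$,
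$$\limsup_{n\to\infty}\frac1n\log\sup_{E\ (n,r)\text{-separated}}\ \sum_{x\in E}2^{\varphi(x)+\dots+\varphi(F^{n-1}x)}\le\sup_\mu\Big(h_\mu+\int\varphi\,d\mu\Big).\tag{3}$$

**Definition 2 (Scheme).** In a scheme of rate $R>0$, the sensor sends at time $t$ a word $s(t)$ of $\lfloor R(t+1)\rfloor-\lfloor Rt\rfloor$ bits. The receiver obtains an arbitrary word $\tilde s(t)$ of the same length. We set $e(t)=1$ if $\tilde s(t)\ne s(t)$ and $e(t)=0$ otherwise. The estimate $\hat x(t)\in\mathbb X$ is a function of $t$, a prior $\bar x_0\in\mathbb X$, and $\tilde s_{[0,t)}$. The scheme is *one-way* if $s(t)$ is a function of $t$ and $y_{[0,t]}$. It has *feedback* if $s(t)$ may also depend on $\tilde s_{[0,t)}$.

Thus both ends know the time. Their memory and computation are unrestricted.

**Definition 3 (RGAS).** A scheme has *offset* $\varepsilon\ge0$, *gain* $b\in\mathcal{KL}$, and *discount* $\ell\in\mathcal L$ if
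$$|x(t),\hat x(t)|\le\max\Big\{\varepsilon,\ b(|x(0),\bar x_0|,t),\ \max_{1\le\tau\le t}b(d(t-\tau),\tau),\ \max_{1\le\tau\le t}\ell(\tau)e(t-\tau)\Big\}\tag{4}$$
for all times, solutions, priors, and received words. It is RGAS if (4) holds with $\varepsilon=0$.

For $\varepsilon=0$, this is the max-based estimate of [10], with the link error as a further output disturbance. The lower bounds of Sections 4 and 5 need only the following consequence.

**Definition 4 (Recovery).** A scheme *recovers to $\varepsilon'>0$ within $K$ steps* if there is $t_0$ such that $|x(t),\hat x(t)|\le\varepsilon'$ whenever $t\ge t_0$, $d\equiv0$, and $e=0$ on $[t-K,t)$.

Estimate (4) implies this for every positive $\varepsilon'\ge\max\{\varepsilon,\ell(K+1)\}$. The sum-based RGAS estimate of [10] with summable gains also implies recovery to every accuracy.

In all constructions, the sensor runs a feasibility version of MHE and predicts from its result.

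**Lemma 5.** *Suppose Assumption 1 holds. For all $r>0$ and $M\in\mathbb N$, there are $L\in\mathbb N$, $\delta>0$, and estimates $z(a)$ computed from $y_{[a-L,a)}$ such that $|x(a+i),F^iz(a)|\le r$ for $0\le i\le M$, whenever $a\ge L$ and $d\le\delta$ on $[a-L,a+M)$.*

**Proof:** Let $z(a)$ be the end point of a solution on the window that reproduces the measured outputs with disturbances of size at most $\delta$. If there is none, or if $a<L$, let $z(a)$ be arbitrary. Under the premise, the true solution is a candidate, so (2) gives $|x(a),z(a)|\le\max\{\beta(\Delta,L),\beta(2\delta,1)\}$. The continuity property yields the claim for large $L$ and small $\delta$. ∎

Each receiver will produce several estimates of different accuracy, without knowing which are valid.

**Definition 6 (Levels).** Fix sequences $\varepsilon_j,\delta_j>0$ and integers $T_j\ge K_j\ge1$ for $j\ge1$. Let $\varepsilon_j$ be nonincreasing with limit $0$, and $K_j$ nondecreasing with limit $\infty$. A receiver *has level $j$* if it computes $\xi_j(t)$ from $\tilde s_{[0,t)}$ such that $|x(t),\xi_j(t)|\le\varepsilon_j$ whenever
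$$t\ge T_j,\qquad d\le\delta_j\text{ on }[t-T_j,t),\qquad e=0\text{ on }[t-K_j,t).\tag{5}$$
We set $K_0:=0$, $\varepsilon_0:=\max\{\Delta,\varepsilon_1\}$, and $\varepsilon_\infty:=0$.

Neither $x(t)$ nor $\xi_j(t)$ depends on the disturbances from time $t$ on. When verifying a level at time $t$, we therefore assume that these vanish.

**Proposition 7.** *Suppose Assumption 1 holds, and fix the sequences of Definition 6. There is $b\in\mathcal{KL}$ such that, for every $J\le\infty$, a receiver with all levels $j\le J$ can achieve (4) with*
$$\varepsilon=6\varepsilon_J,\qquad \ell(\tau)=6\varepsilon_{j-1}\quad\text{for }K_{j-1}<\tau\le K_j .$$

**Proof:** By enlarging the $T_j$, we may assume that they increase strictly. Let $k\le J$ be the largest index with $T_k\le t$ for which the closed balls of radius $\varepsilon_i$ around $\xi_i(t)$, $1\le i\le k$, have a common point. Let $\check x(t)$ be such a point. If there is no such index, let $k=0$ and let $\check x(t)$ be arbitrary.

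Let $j$ be the first index that exceeds $J$ or violates (5). The first $j-1$ balls contain $x(t)$, so $k\ge j-1$ and $|x(t),\check x(t)|\le2\varepsilon_{j-1}$. Define $\phi(\tau):=2\varepsilon_{i-1}$, where $i\ge1$ is minimal with $T_i\ge\tau$. Define $\gamma(r):=\sup\{2\varepsilon_{i-1}:\delta_i<r\}$, with $\sup\emptyset=0$. Then $\phi\in\mathcal L$ is positive, and $\gamma(r)\to0$ as $r\to0$. Going through the possible reasons for the choice of $j$ gives $|x(t),\check x(t)|\le\max\{\phi(t),E\}$, where
$$E:=\max\Big\{2\varepsilon_J,\ \max_{1\le\tau\le t}\min\{\gamma(d(t-\tau)),\phi(\tau)\},\ \max_{1\le\tau\le t}\tfrac13\ell(\tau)e(t-\tau)\Big\}.$$

Set $\hat x(t):=F^t\bar x_0$ if this point lies within $2\phi(t)$ of $\check x(t)$, and $\hat x(t):=\check x(t)$ otherwise. If $E>\phi(t)$, the error is at most $3E$. If $E\le\phi(t)$, the triangle inequality shows in both cases that the error is at most
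$$\min\{|x(t),F^t\bar x_0|,\ 3\phi(t)\}.$$

Let $\gamma'(r)$ be the supremum of this minimum over all $t$, priors, and solutions with $|x(0),\bar x_0|\le r$ and $|w|\le r$ on $[0,t)$. The continuity property and $\phi\in\mathcal L$ give $\gamma'(r)\to0$ as $r\to0$. Choose $\kappa\in\mathcal K$ above the bounded nondecreasing functions $3\gamma$ and $\gamma'$. Since $\phi(t)\le\phi(\tau)$ for $\tau\le t$, estimate (4) holds with $b(r,t):=\sqrt{3\kappa(r)\phi(t)}$. ∎

Finally, we divide the bit positions of a link into *streams* in two ways.

- Dealing the bits in turn to $N$ streams gives each at least $Rm/N-2$ bits in any $m$ consecutive steps.
- For positive $R_0,R_1,\dots$ with sum at most $R$, there are streams with at least $R_jm-c_j$ bits in any $m$ steps, where $c_j$ is independent of $m$. They are split off successively. To split off a fraction $\vartheta$, take the $i$-th remaining bit whenever $\lfloor(i+1)\vartheta\rfloor>\lfloor i\vartheta\rfloor$.

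## 3 Estimation with Feedback

Each level can be supplied at a rate just above $h_{\rm top}$, but RGAS needs infinitely many levels. With feedback they can share one stream, because a coarse level may remain silent while the receiver holds a finer description that is still correct.

**Theorem 8 (RGAS with Feedback).** *Suppose Assumption 1 holds. For every $R>h_{\rm top}$, there is an RGAS scheme of rate $R$ with feedback. For $R<h_{\rm top}$ there is none, even if link errors are excluded.*

**Proof of Theorem 8:** For necessity, let $d\equiv e\equiv0$ and $r>0$. By (4), the error is at most $r$ from some time $t_0$ on. Hence initial states that produce the same words on $[0,m)$ have orbits within $2r$ of each other on $[t_0,m)$. Refining by a fixed finite partition for the first $t_0$ steps gives $(m,2r)$-spanning sets of size $O(2^{Rm})$. Thus $R\ge h_{\rm top}$.

For sufficiency, fix $R_0\in(h_{\rm top},R)$. Use a main stream of rate $R_0$ and private streams of rates $(R-R_0)2^{-j}$, $j\ge1$. Let $\varepsilon_j:=4^{-j}$. Choose $m_1,m_2,\dots$ successively, each a multiple of the previous one, and put $M_j:=m_1+\dots+m_j$. Take $m_j$ so large that in any $m_j$ steps

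- the $j$-th private stream carries two bits, and
- the main stream carries the $P_j\ge1$ bits needed to index an $(M_j,\varepsilon_j/2)$-spanning set $\Gamma_j$.

Let $z_j$ be given by Lemma 5 with $r=\varepsilon_j/4$ and $M=P_jm_j+M_j$.

The *frames* of level $j$ are the intervals $[a,a+m_j)$ with $m_j\mid a$. For each frame the receiver holds a point $p_j(a)$, called its *plan*, and uses $\xi_j(t):=F^{t-a}p_j(a)$. The plans for $a=0$ are a fixed point of $\mathbb X$, chosen in advance. A plan is *accurate* if
$$|x(a+i),F^ip_j(a)|\le\varepsilon_j\quad\text{for }0\le i<M_j.$$
At time $a$, a point $p$ *fits* a time $a'\in(a,a+P_jm_j]$ if
$$|F^ip,F^{a'-a+i}z_j(a)|\le\varepsilon_j/2\quad\text{for }0\le i<M_j.$$
Some point of $\Gamma_j$ always fits. If Lemma 5 applies at time $a$, every fitting point is an accurate plan for $a'$.

Through the feedback, the sensor knows all current plans. At the start $a$ of a frame of level $j$, it proceeds as follows.

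1. Let $a^+$ be the start of the current frame of level $j+1$. If the *candidate* $F^{a+m_j-a^+}p_{j+1}(a^+)$ fits $a+m_j$, the sensor sends the flag $0$ on the private stream.
2. Otherwise it sends the flag $1$, and level $j$ *claims* the main stream throughout the frame. Its message, placed in the first $P_j$ main bits of the frame, is the index of a point of $\Gamma_j$ that fits $a+m_j$. Each main bit is given to the lowest claiming level.
3. If $P_jm_j\mid a$, the sensor also chooses a *seed* in $\Gamma_j$ that fits $a+P_jm_j$. It sends the index of the seed on the private stream, one bit per frame.

The receiver takes the seed as $p_j(a+m_j)$ if one is due. Otherwise it takes the candidate or reads the main stream, according to the flag. Invalid indices are mapped to arbitrary points.

We prove the following by induction on $j$. There are $T_j'$ and $\delta_j>0$ such that, if $d\le\delta_j$ and $e=0$ from some time $t_1$ on, then all plans of levels $1,\dots,j$ starting from $t_1+T_j'$ on are accurate.

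Choose $\delta_j\le\delta_{j-1}$ small enough for Lemma 5 to apply to $z_j$, with no further restriction for $j=1$. Consider times so long after $t_1$ that the induction hypothesis applies and Lemma 5 applies to $z_1,\dots,z_j$. All seeds chosen from then on are accurate, and the first is due within $2P_jm_j$ steps.

Suppose that $p_j(a)$ is accurate, at or after that due time. Every frame of a level $i<j$ inside $[a,a+m_j)$ then lies in a frame of level $i+1$ with an accurate plan. Since $M_{i+1}=m_{i+1}+M_i$, this plan covers all times on which the candidate of level $i$ is tested. The candidate deviates from the prediction by at most $\varepsilon_{i+1}+\varepsilon_i/4=\varepsilon_i/2$, so it fits. Consequently, no level below $j$ claims the main stream in $[a,a+m_j)$, and a claim of level $j$ succeeds. Hence $p_j(a+m_j)$ is accurate in each of the three cases. This completes the induction.

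The receiver therefore has every level, with $K_j=T_j\ge T_j'+m_j$ chosen increasing. Proposition 7 with $J=\infty$ gives RGAS. ∎

**Remark 9.** On an error-free link the sensor knows the received words anyway, so no return link is needed. Theorem 8 is consistent with the larger threshold in [13], because the gain $b$ is in general nonlinear.

## 4 Estimation without Feedback

Without feedback, the sensor does not know whether the receiver holds a fine description. A single level is unaffected by this.

**Lemma 10.** *Suppose Assumption 1 holds, and a stream can carry the index of an $(m,\varepsilon_j/2)$-spanning set $\Gamma$ in any $m$ steps. Then it provides, without feedback, a level with accuracy $\varepsilon_j$ and $K_j=2m$.*

**Proof:** Use Lemma 5 with $r=\varepsilon_j/2$ and $M=2m$. During $[a,a+m)$, where $m\mid a$, send the index of a point $p\in\Gamma$ with $|F^ip,F^{m+i}z(a)|\le\varepsilon_j/2$ for $0\le i<m$. The receiver sets $\xi_j(a+m+i):=F^ip$. This gives the level with $T_j=L+2m$. ∎

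For two accuracies, one could send only the finer description, but this would delay recovery to the coarser one. A time-discounted bound forbids unlimited delays of this kind. The following definition isolates this requirement.

**Definition 11 (Supported Accuracies).** A rate $R$ *supports $N$ accuracies* if
$$\forall\varepsilon_1>0\ \exists K_1\ \ \forall\varepsilon_2>0\ \exists K_2\ \cdots\ \forall\varepsilon_N>0\ \exists K_N$$
such that a single one-way scheme of rate $R$ recovers to $\varepsilon_j$ within $K_j$ steps for all $j\le N$.

The lower bounds in this section and the next rest on one entropy inequality, which we now prepare.

Fix an ergodic measure $\mu$ and $0<\bar h<h_\mu$. There is a finite Borel partition with $\mu$-null boundaries whose entropy rate exceeds $\bar h$ [22, Chapter 8]. Let $x(0)$ have law $\mu$, let $d\equiv0$, and let $B_t$ be the atom containing $x(t)$. Any $n$ consecutive variables $B_t$ have joint Shannon entropy at least $n\bar h$.

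Consider a one-way scheme with a fixed prior, and finitely many of its recovery properties. Let $S_t$ be the word sent at time $t$. Replacing all words before time $t-K$ by zeros does not affect the sensor. Hence recovery to $\varepsilon'$ within $K$ steps implies that, for large $t$,
$$\text{a function of }t\text{ and }S_{[t-K,t)}\text{ lies within }\varepsilon'\text{ of }x(t).\tag{6}$$

We may assume that the words are Borel functions of $x(0)$ on each horizon $[0,2T)$. Indeed, for each of the finitely many word strings, the initial states satisfying the required instances of (6) form a closed set. These sets cover $\mathbb X$, and we assign to $x(0)$ the first string whose set contains it.

For a finite family of variables $S_i,B_i$, shift all indices by $t$ and average its entropy over $t\in[0,T)$, omitting shifts with negative indices. Let $\bar H$ be the limit along a subsequence of $T\to\infty$ for which all these countably many averages converge. Then $\bar H$ is shift invariant and inherits the chain rule and the Shannon inequalities. Define
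$$g(i):=\bar H(S_0\mid S_{[-i,0)}),\qquad G(m):=\frac1m\bar H(S_{[0,m)})=\frac1m\sum_{i=0}^{m-1}g(i).$$
The function $g$ is nonincreasing, and $0\le g\le R$.

Fix $\zeta>0$. We say that $K$ *predicts $q$ steps* if $\bar H(B_i\mid S_{[-K,0)})\le\zeta$ for $0\le i<q$. By Fano's inequality and the null boundaries, there is $r_\zeta>0$, independent of the scheme, for which the following suffices. For all large $t$ and each $i<q$, some function of $t$ and $S_{[t-K,t)}$ lies within $r_\zeta$ of $x(t+i)$ with probability at least $1-r_\zeta$.

**Proposition 12.** *Suppose $K_*$ predicts one step and $m\ge K_*$. Then*
$$mG(m)\ge(\bar h-\zeta)(m-K_*).\tag{7}$$
*Suppose in addition that $m=pk$ and $n\ge m$, that $m$ predicts $n-m$ steps, and that $L_j\ge jk$ predicts $n-jk$ steps for $j=0,\dots,p-1$. Then*
$$G(m)-\frac1p\sum_{j=0}^{p-1}g(L_j+k)\ \ge\ \frac{\bar h(n-K_*)-(p+1)\zeta n}{m}.\tag{8}$$

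**Proof:** Let $\mathbf B:=B_{[K_*,n)}$, with $n=m$ for (7). Each $B_i$ with $K_*\le i<m$ is predicted by $S_{[i-K_*,i)}$. Each $B_i$ with $m\le i<n$ is predicted by $S_{[0,m)}$. Hence $\bar H(\mathbf B\mid S_{[0,m)})\le\zeta(n-K_*)$, and
$$\begin{aligned}mG(m)&=\bar H(\mathbf B)-\bar H(\mathbf B\mid S_{[0,m)})+\bar H(S_{[0,m)}\mid\mathbf B)\\&\ge(\bar h-\zeta)(n-K_*)+\sum_{j=0}^{p-1}\bar H(S_{[jk,jk+k)}\mid S_{[0,jk)},\mathbf B).\end{aligned}$$
This proves (7).

The window $W_j:=[jk-L_j,jk)$ contains $[0,jk)$. The same argument therefore gives $\bar H(\mathbf B\mid S_{W_j})\le\zeta n$. Thus the $j$-th summand is at least
$$\bar H(S_{[jk,jk+k)}\mid S_{W_j},\mathbf B)\ge\bar H(S_{[jk,jk+k)}\mid S_{W_j})-\zeta n\ge k\,g(L_j+k)-\zeta n .$$
Summing over $j$ gives (8). ∎

In words, a short window must contain information that a longer past has already supplied. This repetition forces $g$ to decrease, and its total decrease is at most $R$.

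**Theorem 13 (Rate for $N$ Accuracies).** *Suppose Assumption 1 holds. A rate $R$ supports $N$ accuracies if $R>Nh_{\rm top}$, and it does not if $R<Nh_{\rm top}$.*

**Proof of Theorem 13:** Let $R>Nh_{\rm top}$ and deal the bits to $N$ streams. On stream $j$, apply Lemma 10 with accuracy $\frac16\min_{i\le j}\varepsilon_i$. Since $R/N>h_{\rm top}$, every sufficiently large block length is admissible. We can thus choose increasing $K_j$ that depend only on $\varepsilon_1,\dots,\varepsilon_j$. Extend the level data arbitrarily beyond $N$. Proposition 7 with $J=N$ gives the required scheme.

Now suppose that $R<Nh_{\rm top}$ supports $N$ accuracies. Choose $\mu,\bar h,\zeta$ with $R<N(\bar h-4\zeta)$. Take $\varepsilon_1:=r_\zeta$, so that the resulting $K_*:=K_1$ predicts one step. Choose a positive $m_1\ge K_*\bar h/\zeta$.

Given $m_j$, choose $\varepsilon_{j+1}$ so small that orbits starting within $\varepsilon_{j+1}$ of each other stay within $r_\zeta$ for $m_j$ steps. The resulting $K_{j+1}$ predicts $m_j$ steps. Then choose $m_{j+1}\ge m_j$ with $R(K_{j+1}+m_j)\le\zeta m_{j+1}$.

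Consider a scheme that meets all $N$ requirements. Inequality (8) with $p=1$, $n=m=m_j$, and $L_0=K_{j+1}$ gives
$$g(K_{j+1}+m_j)\le G(m_j)-\bar h+3\zeta.$$
Monotonicity of $g$ and the choice of $m_{j+1}$ give $G(m_{j+1})\le g(K_{j+1}+m_j)+\zeta$. Therefore
$$G(m_N)\le R-(N-1)(\bar h-4\zeta).$$
But (7) gives $G(m_N)\ge\bar h-2\zeta$, which contradicts $R<N(\bar h-4\zeta)$. ∎

**Corollary 14.** *Suppose Assumption 1 holds. If $h_{\rm top}>0$, no one-way scheme of any finite rate is RGAS. If $h_{\rm top}=0$, there is a one-way RGAS scheme of every positive rate.*

**Proof:** A one-way RGAS scheme of rate $R$ shows that $R$ supports $N$ accuracies for every $N$, which forces $h_{\rm top}=0$. Conversely, if $h_{\rm top}=0$, apply Lemma 10 with $\varepsilon_j=2^{-j}$ on streams of rates $2^{-j}R$, and then Proposition 7. ∎

**Remark 15.** The lower bounds use only (6), so they also restrict MHE on an error-free link. On a compact set and without disturbances, the one-window estimate of [10, Section 2] bounds the error by a quantity that tends to zero with the horizon, whatever the prior. If $h_{\rm top}>0$, no single bit stream of finite rate admits this guarantee for all horizons. In contrast, an estimator that uses the full record can be RGAS at every rate above $h_{\rm top}$, by Theorem 8.

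## 5 Exponential Discounting

For positive entropy, an offset is unavoidable on a one-way link. We now determine how the rate must grow as the offset decreases while the discount stays fixed.

**Definition 16 (Exponential Discounting).** Let $\rho>0$. A family of one-way schemes, indexed by $\varepsilon\in(0,1/4)$ and with rates $R(\varepsilon)$, is *$\rho$-discounted* if there are $b\in\mathcal{KL}$ and $C\ge1$, independent of $\varepsilon$, such that each scheme satisfies (4) with offset $\varepsilon$ and $\ell(\tau)=C2^{-\rho\tau}$.

Only link errors have to be discounted exponentially, so no exponential detectability is needed.

As an illustration, consider $F(x)=2x\bmod1$, which shifts binary digits. A digit that will be the leading one in $q$ steps is needed by every receiver whose last $q/\rho$ words were correct. It is therefore natural to send each digit repeatedly, at lead times that form a geometric sequence with ratio $1+1/\rho$. Reaching digit number $\log(1/\varepsilon)$ takes about $\log\log(1/\varepsilon)/\log(1+1/\rho)$ copies. The next theorem shows that no code does asymptotically better, and it covers expansion that varies with the state.

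**Definition 17 (Expansion Conditions).** Let $\lambda:\mathbb X\to(0,\infty)$ be continuous. Put $\lambda_n(x):=\sum_{i<n}\lambda(F^ix)$, $\lambda_\mu:=\int\lambda\,d\mu$, and
$$c_\rho:=\sup_{\mu\ \rm ergodic}\frac{h_\mu}{\log(1+\lambda_\mu/\rho)}.$$
Each of the following conditions requires that, for every $\eta>0$, there are $r>0$ and $C_0\ge1$ with the stated property for all $x,x',k,n$.

**(E1)** If $|F^ix,F^ix'|\le r$ for $0\le i<n$, then
$$|F^nx,F^nx'|\le C_0\,2^{\lambda_n(x)+\eta n}|x,x'|.$$

**(E2)** If $|F^ix,F^ix'|\le r$ for $0\le i\le k+n$, then
$$|F^kx,F^kx'|\le C_0\max\{2^{-\rho k},\,2^{-\lambda_n(F^kx)+\eta n}\}.$$

Every map with a Lipschitz constant $2^\Lambda>1$ satisfies (E1) with $\lambda\equiv\Lambda$. In that case $c_\rho=h_{\rm top}/\log(1+\Lambda/\rho)$. Every $C^1$ circle map with $|F'|>1$ satisfies both conditions with $\lambda=\log|F'|$, for all $\rho$, by the mean value theorem.

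Both conditions also hold on a compact hyperbolic set of a $C^1$ diffeomorphism with one-dimensional unstable bundle and stable contraction strictly faster than $2^{-\rho}$. Here $2^\lambda$ is the unstable expansion in an adapted norm. The difference of two close orbits grows by at most $2^{\lambda+\eta}$ per step. If it lies in the unstable cone at time $k$, it stays there and grows by at least $2^{\lambda-\eta}$ per step. Otherwise it has contracted by at least the factor $2^{-\rho}$ at each earlier step. In the circle and hyperbolic examples, $\lambda_\mu$ is the positive Lyapunov exponent.

**Theorem 18 (Rate for Exponential Discounting).** *Suppose Assumption 1 holds and let $\rho>0$.*

*a) Under (E1), every $\rho$-discounted family satisfies*
$$\liminf_{\varepsilon\to0}\frac{R(\varepsilon)}{\log\log(1/\varepsilon)}\ge c_\rho .$$

*b) If $F$ is Lipschitz and $\mathbb X$ has finite upper box dimension, there is a $\rho$-discounted family with $R(\varepsilon)=O(\log\log(1/\varepsilon))$.*

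*c) Under (E2), for every $c'>c_\rho$ there is a $\rho$-discounted family with*
$$R(\varepsilon)\le c'\log\log(1/\varepsilon)+O(1).$$

**Proof of Theorem 18 a):** Fix an ergodic $\mu$, numbers $0<\bar h<h_\mu$ and $0<\alpha<\rho/\lambda_\mu$, an integer $p\ge1$, and $\zeta>0$. The scheme with offset $\varepsilon$ recovers to $C2^{-\rho K}$ within $K$ steps for all $K\le K_\varepsilon:=\rho^{-1}\log(1/\varepsilon)$.

Choose $\eta$ with $\alpha(\lambda_\mu+2\eta)<\rho$, and put $q:=\lfloor\alpha K\rfloor$. By the ergodic theorem, the event $\lambda_q(x(t))\le(\lambda_\mu+\eta)q$ has probability at least $1-r_\zeta$ for large $K$. On this event, induction with (E1) shows that the orbit of the estimate (6) stays for $q$ steps within
$$C_0C\,2^{(\alpha(\lambda_\mu+2\eta)-\rho)K}\le\min\{r,r_\zeta\}$$
of the true orbit, again for large $K$. Hence there is $K_*\ge1/\alpha$, independent of $\varepsilon$, such that each $K\in[K_*,K_\varepsilon]$ predicts $\lfloor\alpha K\rfloor$ steps.

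For real $M>0$ and $j=0,\dots,p-1$, put
$$k:=\lceil M/p\rceil,\qquad m:=pk,\qquad n:=m+\lfloor\alpha m\rfloor,$$
$$L_j:=m+\Big\lceil\frac{m-jk}{\alpha}\Big\rceil,\qquad\theta_j:=1+\frac{1-j/p}{\alpha}+\frac2p.$$
Then $\lfloor\alpha L_j\rfloor\ge n-jk$. Moreover, $n/m\to1+\alpha$ as $M\to\infty$, and $L_j+k\le M\theta_j$ for large $M$. Extend $g$ to real arguments by $g(u):=g(\lfloor u\rfloor)$, so that $G(m)\le\int_0^1g(Mu)\,du$.

Proposition 12 now gives $M_0$, independent of $\varepsilon$, such that
$$\frac1p\sum_{j=0}^{p-1}\int_0^1\big[g(Mu)-g(M\theta_j)\big]\,du\ \ge\ (1+\alpha)\big(\bar h-(p+2)\zeta\big)\tag{9}$$
for all real $M$ with $M_0\le M\le M_1:=K_\varepsilon/\theta_0$.

Since $0\le g\le R$, we have for $0<u\le\theta$
$$\int_{M_0}^{M_1}\frac{g(Mu)-g(M\theta)}{M}\,dM=\int_{M_0u}^{M_0\theta}\frac{g(M)}M\,dM-\int_{M_1u}^{M_1\theta}\frac{g(M)}M\,dM\le R\ln\frac\theta u .$$
Integrating (9) against $dM/M$ therefore yields
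$$R(\varepsilon)\Big(1+\frac1p\sum_{j=0}^{p-1}\ln\theta_j\Big)\ge(1+\alpha)\big(\bar h-(p+2)\zeta\big)\ln\frac{M_1}{M_0}.$$

Here $\ln(M_1/M_0)=\ln\log(1/\varepsilon)+O(1)$. Let $\varepsilon\to0$, then $\zeta\to0$, then $p\to\infty$. The bracket on the left tends to
$$1+\int_0^1\ln(1+u/\alpha)\,du=(1+\alpha)\ln(1+1/\alpha).$$
Thus the limit inferior in a) is at least $\bar h/\log(1+1/\alpha)$. Letting $\bar h\to h_\mu$ and $\alpha\to\rho/\lambda_\mu$ proves the claim. ∎

**Proof of Theorem 18 b):** Let $2^\Lambda\ge1$ be a Lipschitz constant of $F$, and let $O(r^{-D})$ balls of radius $r\le1$ cover $\mathbb X$. Put $m_j:=2^j$ and $\varepsilon_j:=2^{-4\rho m_j}$. The centers of a cover with radius $2^{-\Lambda m_j}\varepsilon_j/2$ form an $(m_j,\varepsilon_j/2)$-spanning set. Its index needs at most $D(\Lambda+4\rho)m_j+O(1)$ bits.

By Lemma 10, streams of one sufficiently large common rate provide these levels, with $K_j=2m_j$. Since $\varepsilon_{j-1}=2^{-\rho K_j}$ for $j\ge2$, Proposition 7 gives $\ell(\tau)\le C2^{-\rho\tau}$. The offset $6\varepsilon_J\le\varepsilon$ is reached with $J=\log\log(1/\varepsilon)+O(1)$ streams. ∎

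**Proof of Theorem 18 c):** The spacing of the repetitions will be adapted to the local average of $\lambda$. This is efficient because, along any trajectory, that average is almost constant at most time scales and positions.

*Step 1: Codebooks.* Write $\psi(u):=\log(1+u/\rho)$ and fix $c''\in(c_\rho,c')$. Let $U$ be the finite set of multiples of $\eta$ between $\min\lambda-\eta$ and $\max\lambda+\eta$. Choose $\eta\in(0,\frac15\min\lambda)$ so small that
$$\frac{c_\rho\psi(u+6\eta)+\eta}{\psi(u-3\eta)}<c''\qquad\text{for all }u\in U.\tag{10}$$
Let $r$ and $C_0$ be given by (E2).

For $u\in U$, put $\vartheta:=c_\rho\psi'(u)\ge0$. Concavity of $\psi$ gives $h_\mu-\vartheta\lambda_\mu\le c_\rho\psi(u)-\vartheta u$ for every ergodic $\mu$. Apply (3) with $\varphi=-\vartheta\lambda$ to a maximal $(n,r/4)$-separated subset $\Gamma(n,u)$ of $\{x:\lambda_n(x)\le nu\}$. For large $n$, its points can be indexed with at most $n(c_\rho\psi(u)+\eta)$ bits. By maximality, $\Gamma(n,u)$ is $(n,r/4)$-spanning for that set.

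*Step 2: Messages.* Integers $Q\ge3$, $A\ge2$, and $k_0\ge1$ will be chosen large, in this order and independently of $\varepsilon$. At *scale* $k\ge k_0$, divide time into *blocks* of length $n=A^k$ and into *epochs* of $A^2$ blocks.

The sensor prepares an epoch at the start of the preceding one. Using Lemma 5, it forecasts the state over that epoch and its two neighbors. The tolerance $r_1\le r/8$ is so small that $\lambda$ varies by at most $\eta/2$ over distance $r_1$. Let $u^-,u^+\in U$ be the smallest and the largest block average of $\lambda$ along this forecast, rounded down and up, respectively. The *label* of a block is a point of $\Gamma(n,u^+)$ whose orbit stays within $r/4$ of the forecast on that block.

Put $\theta:=1+(u^--3\eta)/\rho$. The *leads* are $-1$, $0$, $1$, and the successive images of $1$ under $q\mapsto\lceil\theta q\rceil$, up to the first one exceeding $QA/(\theta-1)$. There are at most $\log A/\log\theta+O(1)$ leads, with a constant independent of $A$ and $k$.

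The epoch contributes a *part* to each of its own blocks and to each of the $QA$ blocks before it. The part in block number $i$ consists of a fixed-length header $(u^-,u^+)$ and the labels of the blocks $i+q$ for all leads $q$. For large $A$, all these blocks lie in the three forecast epochs. The *message* of a block consists of its one or two parts, and the headers determine its length.

Every part has at most $c_1n\log A$ bits, with $c_1$ independent of $A$ and $k$. Call the epoch *regular* if $u^+-u^-\le6\eta$. By (10), its parts then have at most $c''n\log A$ bits, provided $A$ is large.

The scheme uses the scales $k_0,\dots,k_1$ and an integer rate $R$. Each bit goes to the smallest scale whose current message is unfinished. A message is abandoned when its block ends. At the start of a block of scale $k$, all smaller scales start new blocks. From the words of this block alone, the receiver can therefore replay the allocation up to scale $k$.

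*Step 3: Load.* Let $I$ be a block of scale $k$. Suppose that all forecasts used for messages of scales at most $k$ in $I$ meet their tolerance. We bound the total length of these messages.

Let $\lambda^{(i)}$ be the function on $I$ obtained by averaging $\lambda(x(t))$ over the blocks of scale $i$. The differences $\lambda^{(i)}-\lambda^{(i+1)}$ are mutually orthogonal, so
$$\sum_{i=k_0}^{k-3}\sum_{t\in I}\big(\lambda^{(i)}(t)-\lambda^{(i+3)}(t)\big)^2\le3(\max\lambda)^2|I|.$$

Call a block of scale $i+3$ *uneven* if $|\lambda^{(i)}-\lambda^{(i+3)}|>\eta$ somewhere in it. Such a block contributes at least $\eta^2A^i$ to the sum. Hence the uneven blocks of all scales in $I$ have total length at most $3(\max\lambda)^2A^3\eta^{-2}|I|$. This bound does not grow with the number of scales.

Every other block of scale $i+3$ consists of $A$ epochs of scale $i$. All of them except possibly the first and last are regular. Indeed, the true block averages differ by at most $2\eta$, the forecast adds at most $\eta$, and rounding adds at most $2\eta$. Second parts occur in a fraction $Q/A$ of the blocks. Outside the uneven blocks, each scale $i\le k-3$ therefore uses at most
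$$\Big(c''+\frac{c_1(Q+2)}A\Big)|I|\log A\le c'|I|\log A$$
bits, provided $A$ is large.

The uneven blocks and the three largest scales add at most $c_2|I|$ bits, with $c_2$ independent of $k$. Consequently, the rate
$$R:=\lceil c'k_1\log A+c_2\rceil\tag{11}$$
ensures that the message of $I$ is completed within $I$, for every $k\le k_1$.

*Step 4: Levels.* Let $Qn\le K<QAn$, where $n=A^k$ and $k_0\le k\le k_1$. Suppose that $e=0$ on $[t-K,t)$. Choose $T$ and $\delta$ in (5), depending on $K$ but not on $k_1$, such that all forecasts needed for Step 3 on this window meet their tolerance.

The window contains $N$ complete blocks, where $K/n-2\le N\le QA$. From each, the receiver reads the part belonging to the epoch that contains $t$. Every lead thus supplies the labels of $N$ consecutive blocks. The gap after a positive lead $q$ is $\lceil(\theta-1)q\rceil$, which is at most $N$ as long as $q\le N/(\theta-1)$. Let $q_*$ be the first lead above $N/(\theta-1)$. The labels then cover $[t-K,t+\sigma]$ without gaps, where
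$$\sigma:=(q_*-1)n\ge\frac{K-2n}{\theta-1}-n.$$

The receiver chooses a point $\chi$ whose orbit, started at time $t-K$, stays within $r/2$ of the labeled orbit segments on this interval. It outputs $F^K\chi$, or an arbitrary point if no such $\chi$ exists.

Decrease $\delta$ so that the orbit of $\bar\chi:=x(t-K)$ stays within $\min\{r_1,2^{-\rho K}\}$ of the true trajectory on the interval. Then $\bar\chi$ is an admissible choice, because $r/4+2r_1\le r/2$. Hence the orbits of $\chi$ and $\bar\chi$ stay within $r$ of each other.

The values of $\lambda$ along the orbit of $\bar\chi$ and along the forecast differ by at most $\eta$. Therefore
$$\lambda_\sigma(F^K\bar\chi)-\eta\sigma\ \ge\ (u^--2\eta)\sigma-2u^-n\ \ge\ \frac{u^--2\eta}{u^--3\eta}\,\rho K-c_3n,$$
where $c_3$ depends only on $\rho$, $\eta$, and the range of $\lambda$. Since $K\ge Qn$, the right-hand side is at least $\rho K$ for large $Q$. Now (E2) gives
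$$|x(t),F^K\chi|\le(C_0+1)2^{-\rho K}.$$

The receiver thus has a level for each $K\in[QA^{k_0},QA^{k_1+1})$, with data independent of $k_1$. Proposition 7 gives (4) with a common gain $b$ and a common bound $\ell(\tau)\le C2^{-\rho\tau}$. The offset $\varepsilon$ is reached with $k_1\log A\le\log\log(1/\varepsilon)+O(1)$. Inserting this into (11) proves c). ∎

Under the assumptions of b) and $h_{\rm top}>0$, parts a) and b) show that $\log\log(1/\varepsilon)$ is the exact order of the required rate. If (E1) and (E2) hold for the same $\lambda$, parts a) and c) show that the infimum of the achievable coefficients is $c_\rho$.

**Remark 19.** Consider $x(t+1)=2x(t)+w(t)$, $y(t)=x(t)+v(t)$ on the circle $\mathbb R/\mathbb Z$, and let $\rho=1$. With feedback, every rate above one bit per sample gives RGAS. Without feedback, no finite rate does, and the optimal coefficient of $\log\log(1/\varepsilon)$ is $1$. For comparison, quantizing each measurement separately to accuracy $\varepsilon$ takes $\log(1/\varepsilon)+O(1)$ bits.

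## 6 Conclusions

For i-IOSS systems on compact sets without control inputs, time-discounted robustness against process and output disturbances costs no data rate beyond the topological entropy. The same holds for link errors if the sensor learns what was received. Without feedback, the sensor has to repeat its description for each recovery time, and each repetition costs $h_{\rm top}$ bits per sample. For exponential discounting, the rate has order $\log\log(1/\varepsilon)$ for Lipschitz systems of positive entropy and finite box dimension. Under (E1) and (E2), its optimal coefficient is $c_\rho$.

The lower bounds rely on recovery times that are independent of the length of the preceding outage, as a time-discounted estimate demands. They do not apply to error models with bounded bursts. The constructions establish achievable rates and are not computationally efficient. The exact coefficient for several distinct unstable exponents, and the extension to control inputs that are not known in advance, remain open.
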